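# The Exact Complexity of Almost-Sure Stabilization in Discrete-Time Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much harder it becomes to certify probability 1 stability of a stochastic control system once the stabilizing region can be left. We answer this exactly for semialgebraic systems with bounded, full-dimensional additive noise on a compact convex state space. Let $N$ be the largest number of disjoint translates of the noise support that fit in the state space. In every dimension $n\ge2$, failure of stabilizability is complete for level $2N-1$ of the Ershov hierarchy. Thus an algorithm that may retract its verdict $2N-1$ times always arrives at the right one, and no smaller number suffices. The lower bound holds for every noise shape, and for $n\ge 3$ it holds for verifying a given ReLU controller. In dimension 1 the problem is decidable. It follows that, for $n\geq 2$, no algorithmically checkable certificate of stability is both sound and complete. We also show that stabilizing ranking supermartingales, which were proposed for this problem, are not sound.

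## 1 Introduction

Neural controllers are usually trained on finitely many simulated runs, which say little about an infinite time horizon. A common remedy is to train a *certificate* along with the controller and to have a verifier check it. This approach can succeed only on systems whose correctness has a finite, checkable witness.

For stochastic systems, a central property is almost-sure (a.s.) asymptotic stability of a region. Lechner et al. [16] certify it by ranking supermartingales (RSMs), assuming that the region is *closed under the dynamics*. Stability is then a reachability property. Ansaripour et al. [3] drop this assumption and propose *stabilizing ranking supermartingales* (sRSMs). They argue that this step is substantial, because persistence lies one level above reachability in the Borel hierarchy and requires nested fixpoints.

That argument compares two specifications. It does not tell us how much harder the *problem* becomes for compact, continuous and noisy systems. Noise is known to destroy many undecidability phenomena [4,6], so the price might be zero. We therefore ask: *what exactly does it cost to drop closedness, and can any certificate be complete without it?*

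The answer depends on one geometric quantity, the number $N$ of disjoint copies of the noise support that can be packed into the state space. With closedness, stability is semi-decidable. Without it, the right verdict can be reached only by trial and error, and the optimal number of retractions is $2N-1$. For example, if the noise is supported on a unit cube and the state space is $[0,2.5]^3$, then 15 retractions are necessary and sufficient.

Our contributions are as follows.

1. **Certificates.** We give a one-dimensional counterexample to the soundness theorem for sRSMs [3, Theorem 1]. More strongly, every closed loop in our class, stable or not, can be given an sRSM by adding one state variable, without changing whether it is stable.
2. **Upper bound.** We give an algorithm that determines whether a stabilizing policy exists with at most $2N-1$ retractions. It also verifies a given policy.
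3. **Lower bound.** We prove the matching completeness result for every state space and noise support in our class in dimension at least 2. Hence no repair of sRSMs that an algorithm can check is both sound and complete.

*Organization.* Section 2 fixes the model. Section 3 examines sRSMs, characterizes stabilizability and states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses related work and Section 7 concludes. Two auxiliary proofs are in the appendices.

## 2 Preliminaries

We study systems
$$x_{t+1}=g(x_t,\pi(x_t))+\omega_t$$
with state space $\mathcal X\subseteq\mathbb R^n$, action space $\mathcal U\subseteq\mathbb R^m$, Borel policy $\pi:\mathcal X\to\mathcal U$ and stabilizing region $\mathcal X_s\subseteq\mathcal X$. The disturbances $\omega_t$ are independent, with a common law $d$ whose support is $\Omega$.

Write $F(x,u)=g(x,u)+\Omega$. A *path* is a sequence of states in which $x_{t+1}\in F(x_t,u_t)$ for some actions $u_t$. Let $\mathrm{Reach}_t(x)$ be the set of endpoints of paths from $x$ with at most $t$ steps.

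*Assumptions.* Throughout, we assume the following.

- $\mathcal X$ is compact and convex. The sets $\mathcal U$ and $\mathcal X_s$ are nonempty and compact.
- $\Omega$ is compact and is the closure of its interior. Some translate of $\Omega$ lies in the interior of $\mathcal X$.
- $g$ is continuous, and $F(x,u)\subseteq\mathcal X$ for all $x,u$.

In particular, the relation $y\in\mathrm{Reach}_t(x)$ is compact for each $t$.

In algorithmic statements, $\mathcal X,\mathcal U,\mathcal X_s,\Omega$ and the graph of $g$ are semialgebraic and are given by first-order formulas over the reals with rational coefficients. This includes polynomial plants in feedback with ReLU networks. Sentences about these objects, including the assumptions above, are decidable [22]. The law $d$ is not part of the input, since by Theorem 1 only its support matters.

**Definition 1.** The region $\mathcal X_s$ is *a.s. asymptotically stable* under $\pi$ if $\mathbb P_{x_0}[\mathrm{dist}(x_t,\mathcal X_s)\to0]=1$ for all $x_0\in\mathcal X$, where dist is the $\ell_1$-distance. The system is *stabilizable* if this holds for some $\pi$.

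A system with a single action is a *closed loop*, and we then say *stable* instead of stabilizable. Verifying a given continuous policy is this special case.

**Definition 2.** The *packing number* $N=N(\mathcal X,\Omega)$ is the largest number of pairwise disjoint translates of $\Omega$ contained in $\mathcal X$.

Clearly $1\le N\le\mathrm{vol}(\mathcal X)/\mathrm{vol}(\Omega)$.

*The Ershov hierarchy* [10,19]. A set $A$ is *$k$-c.e.* if some algorithm, on input $e$, starts with the verdict "$e\notin A$", changes its verdict at most $k$ times, and has a correct last verdict. The algorithm need not halt. The 1-c.e. sets are the computably enumerable (c.e.) sets. A set is *$\omega$-c.e.* if the bound on the number of changes is instead a computable function of $e$. Completeness refers to many-one reductions. Ershov proved that the hierarchy is strict: for every $k\geq 1$, some $k$-c.e. set has a complement that is not $k$-c.e.

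## 3 Theoretical Results

*Prior work: RSMs and sRSMs.* Fix a policy, and let $x'$ be the random successor of $x$. An *RSM* for a set $J$ is a continuous $V\ge0$ for which some $\epsilon>0$ satisfies $\mathbb E[V(x')]\le V(x)-\epsilon$ at every $x\notin J$. If an RSM exists, then $J$ is reached almost surely [7,16].

Let $\Delta$ bound the $\ell_1$-length of every step. For $\epsilon,M,\delta>0$, an $L_V$-Lipschitz function $V\ge0$ is an *$(\epsilon,M,\delta)$-sRSM* [3, Definition 3] if

- $\mathbb E[V(x')]\le V(x)-\epsilon$ whenever $V(x)\ge M$, and
- $V\ge M+L_V\Delta+\delta$ outside $\mathcal X_s$.

Theorem 1 of [3] asserts that an sRSM implies a.s. asymptotic stability. The following example refutes this.

**Example 1.** Let $\mathcal X=[0,4]$ and $\mathcal X_s=[0,3]$, let $\omega$ be uniform on $[0,1]$, and let
$$x'=\min\{\max\{x-\tfrac34,0\},3\}+\omega .$$
Then $\Delta=1$, and $V(x)=x$ is a $(\frac14,1,1)$-sRSM. If $\omega\ge\frac78$, then $x'\ge\min\{x+\frac18,\frac{31}8\}$. So 31 such disturbances in a row take any state to at least $\frac{31}{8}$. This happens infinitely often almost surely, and the probability of converging to $\mathcal X_s$ is 0.

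The gap is in Claim 2 of the proof in [3]. The maximal inequality used there bounds the probability that *one* excursion from $\{V\le M\}$ leaves $\mathcal X_s$, but a trajectory can make infinitely many excursions. The example also contradicts the bound in [3, Theorem 2] on the time spent outside $\mathcal X_s$.

*The kernel.* Call a set $J$ *invariant* if every $x\in J$ has an action $u$ with $F(x,u)\subseteq J$. Define
$$K_0=\mathcal X_s,\qquad K_{i+1}=\{x\in K_i\mid \exists u:\ F(x,u)\subseteq K_i\},\qquad K=\bigcap_i K_i .$$
These sets are compact. For $x\in K$, the sets $\{u\mid F(x,u)\subseteq K_i\}$ are nonempty, compact and decreasing, so $K$ is invariant. By induction, every invariant subset of $\mathcal X_s$ lies in every $K_i$. Hence $K$, which we call the *kernel*, is the largest invariant subset of $\mathcal X_s$.

**Theorem 1.** *The following are equivalent.*

1. *The system is stabilizable.*
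2. *From every state, some path reaches $K$.*
3. *There is $t$ such that $\mathrm{Reach}_t(x)\cap K\ne\emptyset$ for all $x\in\mathcal X$.*
4. *Under some policy, $K$ cannot be left and there is an RSM for $K$.*

*Proof.* The implications (4)⇒(1) and (3)⇒(2) are immediate.

(1)⇒(2). Run a stabilizing policy from $x_0$. Put $u_t=\pi(x_t)$ and $c_t=g(x_t,u_t)$. Let $B,B'$ be rational open balls with $B'\cap\Omega\neq\emptyset$, so that $d(B')>0$. By Lévy's conditional Borel–Cantelli lemma [23, §12.15], the following holds almost surely: if $c_t\in B$ infinitely often, then $(c_t,\omega_t)\in B\times B'$ infinitely often. Fix a trajectory that has this property for all $B,B'$, has all its disturbances in $\Omega$, and converges to $\mathcal X_s$.

Let $\Lambda\subseteq\mathcal X_s$ be its nonempty set of accumulation points. Given $x\in\Lambda$, a subsequence of $(x_t,u_t)$ converges to some $(x,u)$. Then $g(x,u)$ is an accumulation point of $(c_t)$, and the property above gives $F(x,u)\subseteq\Lambda$. Thus $\Lambda$ is invariant, so $\Lambda\subseteq K$, and $\Lambda$ has an interior point. The trajectory accumulates at that point and therefore enters $K$.

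(2)⇒(3). Let $W_0$ be the interior of $K$ in $\mathbb R^n$, and let
$$W_{t+1}=W_t\cup\{x\in\mathcal X\mid\exists u:\ F(x,u)\cap W_t\ne\emptyset\}.$$
These sets are open in $\mathcal X$ because $g$ is continuous. Since $K$ is invariant and $\Omega$ has an interior point, $K\subseteq W_1$. By (2) the $W_t$ cover $\mathcal X$, so one of them equals $\mathcal X$.

(2)⇒(4). By the contraction principle, there is a continuous $v\ge0$ on $\mathcal X$ with
$$v(x)=\mathrm{dist}(x,\mathbb R^n\setminus K)+\tfrac12\max_{u}\mathbb E\big[v(g(x,u)+\omega)\big].$$
It is positive on $W_0$. If it is positive on $W_t$, then it is positive on $W_{t+1}$, because $v$ is continuous and $\Omega$ is the support of $d$. Hence $\epsilon=\min v>0$.

For $x\notin K$, let $\pi(x)$ be the lexicographically least maximizing action. For $x\in K$, let it be the lexicographically least $u$ with $F(x,u)\subseteq K$. Both are lexicographic selections from compact relations, so $\pi$ is Borel. Outside $K$ we have $\mathbb E[v(x')]=2v(x)\ge v(x)+\epsilon$. Thus $\max v-v$ is an RSM for $K$. ∎

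So a stabilizable system always has a closed region to which the RSM method applies. The difficulty is to identify it. An sRSM does not help with this, as we show next.

**Theorem 2.** *From any closed loop $\Sigma$ in dimension $n$, one can construct a closed loop $\Sigma'$ in dimension $n+1$ such that the last coordinate is an sRSM for $\Sigma'$, and $\Sigma'$ is stable if and only if $\Sigma$ is.*

*Proof.* Let $D$ be an integer that bounds the $\ell_1$-diameter of $\mathcal X$, and let $a(x)=\min\{\mathrm{dist}(x,\mathcal X_s),\frac14\}$. Add a variable $y\in[0,D+4]$ with
$$y'=\min\{\max\{y-1+a(x),0\},D+3\}+\xi,$$
where $\xi$ is independent and uniform on $[0,1]$. Take $\mathcal X\times[0,D+3]$ as the stabilizing region, and let $K'$ be its kernel. Since $|y'-y|\le1$, we may take $\Delta=D+1$. For $y\ge1$ we have $\mathbb E[y']\le y-\frac14$. So $y$ is a $(\frac14,1,1)$-sRSM.

Suppose that $\Sigma$ is stable. The set $K\times[0,1]$ is invariant, so it lies in $K'$. Every state has a path to it: first steer $x$ into $K$, then use $\xi=0$ repeatedly. By Theorem 1, $\Sigma'$ is stable.

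Conversely, let $(x_0,y_0)\in K'$, and extend any infinite path of $\Sigma$ from $x_0$ by taking $\xi=1$ at every step. For $t\ge1$ we get $y_{t+1}=\min\{y_t+a(x_t),D+4\}$. Since $y_t\le D+3$ for all $t$, it follows that $a(x_t)\to0$. If $\Sigma'$ is stable, then it reaches $K'$ almost surely by Theorem 1, and so $\Sigma$ is stable. ∎

*The cost of dropping closedness.* If $\mathcal X_s$ is itself invariant, then $K=\mathcal X_s$. In that case the integer $t$ in Theorem 1(3) is a sound, complete and checkable certificate. Our main result describes the general case. Let $\mathrm{Unstab}(\mathcal X,\Omega)$ be the set of descriptions of non-stabilizable systems with state space $\mathcal X$ and noise support $\Omega$.

**Theorem 3 (Main theorem).** *Fix semialgebraic $\mathcal X,\Omega\subseteq\mathbb R^n$ as in Section 2, with packing number $N$.*

1. *If $n=1$, then $\mathrm{Unstab}(\mathcal X,\Omega)$ is decidable.*
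2. *If $n\ge2$, then $\mathrm{Unstab}(\mathcal X,\Omega)$ is complete for the $(2N-1)$-c.e. sets. Hardness holds for closed loops $x'=\pi(x)+\omega$ with one fixed region $\mathcal X_s$ and Lipschitz $\pi$. For $n\ge3$, it holds with $\pi$ a ReLU network.*
3. *If only $n\ge2$ is fixed and $\mathcal X,\Omega$ are part of the input, then the problem is complete for the $\omega$-c.e. sets.*

The networks in part 2 have real algebraic weights. The weights are rational when $\Omega$ is a rational polytope, as it is for the triangular noise in [3], or a rational Euclidean ball. Part 1 is proved in Appendix B. Parts 2 and 3 are proved in Sections 4 and 5.

**Corollary 1.** *Let $n\ge2$ and fix $\mathcal X,\Omega$.*

1. *No notion of finite, algorithmically checkable certificate is sound and complete for stability. If $N\ge2$, the same is true for instability.*
2. *Any algorithm whose verdicts always converge to the right answer changes its verdict at least $2N-1$ times on some closed loop.*

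*Proof.* A property with such certificates is c.e. By Theorem 3, the halting problem reduces to instability, so stability is not c.e. For $N\ge2$, the complement of the halting problem, which is 2-c.e., also reduces to instability. Finally, suppose that $2N-2$ changes always sufficed, whatever the first verdict. Then the complement of every $(2N-1)$-c.e. set would be $(2N-1)$-c.e., contradicting strictness. ∎

## 4 Deciding Stabilizability with $2N-1$ Retractions

*Outline of the method.* We maintain a semialgebraic set $O\supseteq K$ and a horizon $t$. The algorithm announces YES, meaning stabilizable, when
$$\forall x\in\mathcal X\ \ \exists z\in\mathrm{Reach}_t(x)\ \ \exists u\in\mathcal U:\quad F(z,u)\subseteq O. \tag{1}$$
It retracts this verdict on finding a state that cannot reach $K$ within $t+1$ steps. Looking one step beyond the horizon ensures that each such retraction removes a whole translate of $\Omega$ from $O$.

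**Algorithm 1.** Stabilizability by trial and error

1. $O\leftarrow\mathcal X$, $\ t\leftarrow0$
2. **loop**
3. &emsp;announce YES
4. &emsp;search for $i\in\mathbb N$ and a rational $x\in\mathcal X$ with $\mathrm{Reach}_{t+1}(x)\cap K_i=\emptyset$
5. &emsp;announce NO
6. &emsp;$O\leftarrow O\setminus\mathrm{Reach}_{t+1}(x)$
7. &emsp;search for a new value of $t$ that satisfies (1)
8. **end loop**

Each individual test in lines 4 and 7 is a first-order sentence over the reals and is therefore decidable. Either search may run forever. The algorithm does not need to know $N$.

**Theorem 4 (Algorithm correctness).** *Algorithm 1 changes its verdict at most $2N-1$ times. Its last verdict is YES if and only if the system is stabilizable.*

*Proof.* The inclusion $K\subseteq O$ always holds, because line 6 removes a set disjoint from $K_i\supseteq K$. Condition (1) holds whenever line 3 is executed.

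*Claim 1. Line 3 is executed at most $N$ times.*

Apply (1) to the state $x$ found in line 4. This gives a translate $F(z,u)$ of $\Omega$ inside $O\cap\mathrm{Reach}_{t+1}(x)$. Line 6 removes it from $O$, so it is disjoint from every translate that lies in $O$ later. At the $j$-th execution of line 3, we have removed $j-1$ such translates, and (1) provides another inside the current $O$. These are $j$ pairwise disjoint translates in $\mathcal X$, so $j\le N$.

Hence there are at most $2N$ verdicts, and one of the searches eventually runs forever.

*Claim 2. The last verdict is correct.*

Suppose that line 4 runs forever. For each $i$, the set of $x$ for which $\mathrm{Reach}_{t+1}(x)$ meets $K_i$ is closed. It contains the rational points of $\mathcal X$, which are dense because $\mathcal X$ is convex with nonempty interior. So for every $x$, the decreasing compact sets $\mathrm{Reach}_{t+1}(x)\cap K_i$ are all nonempty, and $\mathrm{Reach}_{t+1}(x)$ meets $K$. By Theorem 1, YES is correct.

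Suppose that line 7 runs forever. If the system were stabilizable, the horizon in Theorem 1(3) would satisfy (1), since every $z\in K$ has an action with $F(z,u)\subseteq K\subseteq O$. So NO is correct. ∎

This proves the upper bound in Theorem 3(2). The upper bound in Theorem 3(3) also follows: a rational cube inside $\Omega$ and a rational cube around $\mathcal X$ can be found by search, and their volume ratio bounds $N$.

## 5 A Matching Lower Bound

*Outline of the construction.* We place $N$ disjoint translates of $\Omega$ in $\mathcal X$ and surround each by a *room*. A counter machine runs near the lowest point of each translate. One extreme disturbance executes the machine exactly. Every other disturbance may corrupt the configuration, but it also raises the state, and the height gained bounds the error. The policy restarts the machine when the state is too high. Thus noise can abort a computation but cannot forge its outcome.

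Each machine may trigger two events. The first, an *alarm*, makes a point outside $\mathcal X_s$ reachable and destroys stability. The second opens a *door* to the next room and restores stability. The last room has no door, so there are $2N-1$ events in total.

### 5.1 Initialization

In this section $|\cdot|$ is the maximum norm and $z_+=\max\{z,0\}$. Let $r=1$ if $n=2$, and $r=2$ if $n\ge3$. In $\mathbb R^r$, put $\mathsf{alarm}=\frac23\mathbf e_1$ and $\mathsf{door}=\mathbf e_1$, where $\mathbf e_1$ is the first unit vector. The next lemma adapts known noise-free simulations [12,15].

**Lemma 1 (Proof in Appendix A).** *Given two-counter machines $\mathcal M,\mathcal M'$, started with zero counters, one can compute a semialgebraic map $T:\mathbb R^r\to[0,1]^r$ and a Lipschitz constant for it, such that $T(\mathsf{door})=0$ and the orbit $y_t=T^t(0)$ has the following properties.*

1. *Each $y_t$ equals $\mathsf{alarm}$, equals $\mathsf{door}$, or has first coordinate at most $\frac13$.*
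2. *The orbit contains $\mathsf{alarm}$ if and only if $\mathcal M$ halts. It contains $\mathsf{door}$ if and only if both machines halt.*

*For $r=2$, the map $T$ is a ReLU network with rational weights.*

*Machines.* Let $A$ be $(2N-1)$-c.e., and let $j(e)\le2N-1$ be the number of verdict changes on input $e$. Then $e\in A$ if and only if $j(e)$ is odd. Each condition $j(e)\ge i$ is c.e. So from $e$ and $k\le N$ we can compute machines that halt exactly when $j(e)\ge2k-1$ and when $j(e)\ge2k$, respectively [17]. Let $T_k$ be the map that Lemma 1 gives for this pair, and let $(y^k_t)$ be its orbit. Let $L\ge1$ be an integer Lipschitz constant for all the $T_k$.

*Coordinates.* Take a rational point $o$ and a point $\omega^0\in\Omega$ farthest from $o$ in the Euclidean norm. We can choose $\omega^0$ algebraic. For a rational polytope, or a rational ball with center $o$, we can choose it rational. Expanding $\|\omega-o\|_2^2\le\|\omega^0-o\|_2^2$ gives
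$$\|\omega-\omega^0\|_2^2\le\lambda(\omega-\omega^0)\quad\text{for all }\omega\in\Omega,\qquad\text{where }\lambda(z)=2\langle o-\omega^0,z\rangle .$$
The functional $\lambda$ is nonzero. Absorb $\omega^0$ into the policy. Then change coordinates linearly, keeping $n-1$ suitable old coordinates and using $\lambda$ as the last one. This affects neither $N$ nor stability. We may therefore assume
$$0\in\Omega,\qquad \omega_i^2\le\omega_n\quad\text{for all }\omega\in\Omega\text{ and }i<n, \tag{2}$$
where subscripts denote coordinates. Fix also $\omega^+\in\Omega$ with $\omega_n^+>0$.

*Rooms.* The set $Y=\{c\mid c+\Omega\subseteq\mathcal X\}$ is convex and has nonempty interior. Choose $b_1,\dots,b_N\in Y$ such that the sets $b_k+\Omega$ are pairwise disjoint. Compact sets stay disjoint under small translations, so we may take the $b_k$ rational and interior to $Y$.

Choose rational ReLU networks $\varphi_k:\mathbb R^n\to[0,1]$ with pairwise disjoint supports such that the room $R_k=\{\varphi_k=1\}$ is a neighborhood of $b_k+\Omega$. For instance, cover $b_k+\Omega$ by finitely many small rational cubes and take the maximum of steep bump functions around them. Choose a rational $\eta\in(0,1)$ so small that the cube $Q=(-2\eta,2\eta)^n$ satisfies, for all $k$,
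$$b_k+Q\subseteq Y,\qquad b_k+Q+\Omega\subseteq R_k,\qquad 3\eta^2\le\omega_n^+ . \tag{3}$$

The *configuration* and *height* of a state $x$ relative to room $k$ are
$$p_k(x)=\frac{(x-b_k)_{1,\dots,r}}{\eta}\in\mathbb R^r,\qquad h_k(x)=\frac{(x-b_k)_n}{\eta^2}.$$
For $P\in[0,1]^r$ and $H\in[0,1]$, write $[P;H]=(\eta P,0,\dots,0,\eta^2H)\in Q$. For $y\in\{\mathsf{alarm},\mathsf{door}\}$, define the open box
$$\mathrm{Win}_k(y)=\Big\{x\in b_k+Q\ \Big|\ |p_k(x)-y|<\tfrac16,\ |h_k(x)|<\tfrac1{72}\Big\}\subseteq R_k .$$
The stabilizing region is
$$\mathcal X_s=\mathcal X\setminus\bigcup_k\mathrm{Win}_k(\mathsf{alarm}).$$
It does not depend on $A$ or $e$.

### 5.2 The policy

With minima taken coordinatewise, let
$$P_k(x)=\min\big\{T_k(p_k(x)),\ (2-h_k(x))_+,\ \varphi_k(x)\big\},$$
$$H_k(x)=\big(\min\{2L^2h_k(x),\ 3-h_k(x),\ \varphi_k(x)\}\big)_+ .$$
For $k<N$, let $\psi_k:\mathbb R^n\to[0,1]$ be a rational ReLU network that vanishes outside $\mathrm{Win}_k(\mathsf{door})$ and equals 1 at $b_k+[\mathsf{door};0]$. Put $\psi_N=0$ and $b_{N+1}=b_N$. Define
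$$\pi(x)=b_1+\sum_{k=1}^N\Big(\varphi_k(x)(b_k-b_1)+[P_k(x);H_k(x)]+\psi_k(x)(b_{k+1}-b_k)\Big).$$

At each $x$, at most one summand is nonzero, and $\psi_k(x)>0$ implies $\varphi_k(x)=1$. Hence $\pi(x)\in\mathrm{conv}\{b_1,\dots,b_N\}+Q\subseteq Y$, so $x'=\pi(x)+\omega$ is a closed loop on $\mathcal X$. The map $\pi$ is Lipschitz, semialgebraic and computable from $e$. For $n\ge3$ it is a ReLU network. For $x\in R_k$, it simplifies to
$$\pi(x)=b_k+[P_k(x);H_k(x)]+\psi_k(x)(b_{k+1}-b_k). \tag{4}$$

### 5.3 Correctness of the reduction

**Theorem 5.** *The closed loop $x'=\pi(x)+\omega$ is stable if and only if $j(e)$ is even.*

*Proof.* Define
$$C_k=\big\{b_k+[P;H]\ \big|\ P\in[0,1]^r,\ H\in[0,1],\ |P-y_t^k|^2\le H\text{ for some }t\big\},\qquad Z_k=C_k+\Omega .$$
Then $b_k\in Z_k\subseteq R_k$ by (3). Let $x=b_k+[P;H]+\omega\in Z_k$, with $t$ as in the definition of $C_k$. By (2),
$$|p_k(x)-y_t^k|^2\le2H+2\omega_n/\eta^2=2h_k(x). \tag{5}$$

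*Claim 1. If $x$ satisfies (5) and lies in $\mathrm{Win}_k(y)$, then $y_t^k=y$.*

We have $|p_k(x)-y^k_t|<\sqrt{2/72}=\frac16$, and so $|y^k_t-y|<\frac13$. The claim follows from Lemma 1(1).

*Claim 2. If the orbit $(y^k_t)$ avoids $\mathsf{door}$, then $Z_k$ is invariant.*

Let $x\in Z_k$ satisfy (5), and put $h=h_k(x)\ge0$. Claim 1 gives $\psi_k(x)=0$. So by (4), $\pi(x)=b_k+[P;H]$ with $P=P_k(x)$ and $H=H_k(x)$. There are three cases.

- If $h\le1/(2L^2)$, then $P=T_k(p_k(x))$ and $H=2L^2h$. By (5), $|P-y^k_{t+1}|^2\le L^2\cdot2h=H$.
- If $1/(2L^2)\le h\le2$, then $H=1\ge|P-y_0^k|^2$.
- If $h\ge2$, then $P=0=y^k_0$.

In each case $\pi(x)\in C_k$, and therefore $\pi(x)+\Omega\subseteq Z_k$.

*Claim 3. From every state $x\in\mathcal X$, some path reaches one of $b_1,\dots,b_N$.*

The translate $\pi(x)+\Omega$ lies in $\mathcal X$. Since $N$ is the packing number, it meets some $b_k+\Omega$. Let $x_1$ be a point of the intersection. It satisfies (5) with $t=0$, so $\psi_k(x_1)=0$ by Claim 1. By (3) and (4), the successor $x_2=\pi(x_1)+\omega^+$ lies in $R_k$ and has $h_k(x_2)\ge3$. Hence $\pi(x_2)=b_k$, and the disturbance 0 leads to $b_k$.

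*Claim 4. If the orbit $(y^k_t)$ contains $\mathsf{door}$, then some path leads from $b_k$ to $b_{k+1}$. If it contains $\mathsf{alarm}$ but not $\mathsf{door}$, then some path from $b_k$ leaves $\mathcal X_s$.*

Start at $b_k=b_k+[y_0^k;0]$ and use the disturbance 0 at every step. By (4) and Claim 1, the state $b_k+[y^k_t;0]$ is followed by $b_k+[y^k_{t+1};0]$ unless $y^k_t=\mathsf{door}$. In that case $j(e)\geq 2k$, so $k<N$, and the next state is $b_{k+1}$ because $T_k(\mathsf{door})=0$. For the second statement, note that $b_k+[\mathsf{alarm};0]\notin\mathcal X_s$.

*The claims imply the theorem.* Suppose that $j(e)=2k-1$. The $k$-th orbit contains $\mathsf{alarm}$ but not $\mathsf{door}$, so no path leaves $Z_k$. By Claim 3, every state of $Z_k$ has a path to some $b_i$, and $i=k$ because the rooms are disjoint. By Claim 4, this path can be continued out of $\mathcal X_s$. Hence $Z_k\cap K=\emptyset$, and no path from $b_k$ reaches $K$. By Theorem 1, the closed loop is unstable.

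Suppose that $j(e)=2k-2$, where $1\le k\le N$. For $i\ge k$, the $i$-th orbit avoids both special points. By Claims 1 and 2, $Z_i$ is an invariant subset of $\mathcal X_s$, so $b_i\in K$. For $i<k$, Claim 4 gives a path from $b_i$ to $b_{i+1}$. Together with Claim 3, this shows that every state has a path to $K$. By Theorem 1, the closed loop is stable. ∎

Theorem 5 reduces $A$ to $\mathrm{Unstab}(\mathcal X,\Omega)$, which completes the proof of Theorem 3(2).

For Theorem 3(3), let $A$ be $\omega$-c.e. Given $e$, compute $N$ with $j(e)\le2N-1$. Take $\Omega=[0,1]^n$ and $\mathcal X=[0,N+\frac12]\times[0,\frac32]^{n-1}$. Any two translates of $\Omega$ in $\mathcal X$ overlap in the last $n-1$ coordinates, so the packing number is $N$. All the choices in Section 5.1 can be made by searching for rational data that satisfy decidable conditions. The reduction is therefore uniform in $N$, which proves hardness.

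*Limitations.* Our hard instances are tuned to the exact noise support, so the lower bound does not exclude procedures that succeed on systems with a robustness margin. The upper bound for synthesis concerns Borel policies, and we do not classify the existence of a stabilizing *neural* policy. In the plane, our hard policies are piecewise rational, and we leave the planar ReLU case open. Finally, Example 1 and Theorem 2 concern the certificate of [3]. They do not show that the particular controllers trained there are unstable.

## 6 Related Work

*Supermartingale certificates.* Sound proof rules for persistence appear in [8], and rules for quantitative $\omega$-regular properties in [2]. Abate et al. [1] decompose reactivity properties into termination and safety obligations on general state spaces, and obtain complete certificates on countable ones. Completeness there means that suitable functions exist. It does not require finite, checkable descriptions, so it is compatible with Corollary 1. Kordabad et al. [14] show that polynomial certificates are incomplete for a.s. reachability. Corollary 1 applies to all checkable certificate formats at once.

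*Structure of long-run behavior.* Theorem 1 is a compact, controlled counterpart of the classical analysis of finite Markov decision processes [9] and of the absorbing regions of [1]. Braverman, Grigo and Rojas [6] use the fact that, under uniform noise on a ball, the support of each ergodic measure contains a noise ball. Algorithm 1 applies a related count to *refuted guesses* about the kernel.

*Undecidability of stability.* Without noise, stability and reachability are undecidable for systems with ReLU controllers [13,20]. Universal computation by planar piecewise affine maps is established in [12], and by one-dimensional piecewise rational maps in [15]. Lemma 1 follows these ideas. For probabilistic programs, a.s. termination is $\Pi^0_2$-complete [11]. Baeumer and Kresin [5] prove that stationarity of ReLU Hawkes processes is undecidable. Their dimension is part of the input, and their simulation outgrows the noise in an unbounded state space. In our result the dimension, the compact state space and the noise are all fixed. We know of no earlier exact classification in this setting.

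*Noise and computation.* Asarin and Bouajjani [4] show that reachability is decidable when it is robust to infinitesimal perturbations. In [6], the ergodic measures are shown to be computable for all but countably many noise radii. Theorem 3 determines the worst case when the noise is prescribed. Our use of a height coordinate resembles Smale's embedding of arbitrary dynamics into competitive systems of one more dimension [21].

## 7 Conclusion

We determined the cost of allowing a stochastic system to leave its stabilizing region. In dimension at least 2, a semi-decidable problem becomes one whose complement is complete for level $2N-1$ of the Ershov hierarchy, where $N$ is the packing number of the noise. The level is the same for verification and for synthesis. A sound learner-verifier method must therefore fail on some stable systems, whichever certificate it learns.

## A Proof of Lemma 1

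A two-counter machine has three kinds of instructions. An increment adds 1 to a counter and jumps. A test jumps to $q'$ if a counter is zero, and otherwise decrements it and jumps to $q''$. The third kind halts.

*Gluing.* It suffices to define Lipschitz semialgebraic maps $\tau_i:B_i\to[0,1]^r$ on finitely many pairwise disjoint compact rational boxes $B_i$, possibly degenerate. Let $\kappa_i$ clamp each coordinate to $B_i$. Let $\beta_i(p)=(1-C|p-\kappa_i(p)|)_+$, with the integer $C$ so large that the $\beta_i$ have disjoint supports. Then
$$T=\sum_i\min\{\tau_i\circ\kappa_i,\ \beta_i\}$$
is a Lipschitz semialgebraic extension with values in $[0,1]^r$. A Lipschitz constant can be found by testing successive integers [22]. Minima and maxima are expressible by ReLUs [18], so $T$ is a rational ReLU network if the $\tau_i$ are rational affine maps.

In both constructions below, the control states of the two machines are numbered jointly by $1,\dots,S$. All boxes that encode configurations have first coordinate in $[\frac2{9S},\frac13]$. We add three singleton boxes:

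- $0$ is sent to the initial code of $\mathcal M$;
- $\mathsf{alarm}$ is sent to the initial code of $\mathcal M'$;
- $\mathsf{door}$ is sent to $0$.

The boxes of halting states are sent to $\mathsf{alarm}$ for $\mathcal M$ and to $\mathsf{door}$ for $\mathcal M'$. The lemma follows once the other instructions are simulated.

*The case $r=2$.* Encode control state $q$ with counter values $a,b$ by
$$\Big(\frac{2q+2^{-a}}{9S},\ 2^{-b}\Big).$$
Use the disjoint boxes $\frac{2q+I}{9S}\times I'$, where $I,I'\in\{[0,\frac12],\{1\}\}$. Each box determines the instruction and which counters are zero. An increment halves $2^{-a}$ or $2^{-b}$, and a decrement doubles it. So on each box, one machine step is a rational affine map into $[0,1]^2$.

*The case $r=1$.* Encode a control state $q$ and a number $\alpha\in[0,1]$ by $(2q+\alpha)/(9S)$. Between instructions, $\alpha=1/v$ with $v=5\cdot2^a3^b$. Let $\rho\in\{2,3\}$ be the prime of the counter concerned. An increment sends $\alpha$ to $\alpha/\rho$.

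A test at $q$ uses fresh control states $q_0,\dots,q_{\rho-1}$, which are counted in $S$, and the following rules.

| State | Range of $\alpha$ | Next state | Next $\alpha$ |
|---|---|---|---|
| $q$ | $[0,1]$ | $q_1$ | $\alpha/(1+\alpha^2)$ |
| $q_i$ | $[0,\frac12]$ | $q_{(i+1)\bmod\rho}$ | $\alpha/(1-\alpha)$ |
| $q_i$, $i\ne0$ | $[\frac56,1]$ | $q'$ | $1/\alpha-1$ |
| $q_0$ | $[\frac56,1]$ | $q''$ | $\rho(1/\alpha-1)$ |

Each formula is Lipschitz on its range and takes values in $[0,1]$. The first rule changes $1/\alpha$ from $v$ to $v+1/v$. The second subtracts 1 from $1/\alpha$. It applies exactly $v-1$ times, after which $1/\alpha=1+1/v\le\frac65$ and the control state is $q_{v\bmod\rho}$. If $\rho\nmid v$, the counter is zero and the third rule restores $\alpha=1/v$. Otherwise the fourth rule gives $\alpha=\rho/v$, which is the decrement. ∎

## B Proof of Theorem 3(1)

Let $n=1$. The set $\Omega$ is semialgebraic and is the closure of its interior, so it is a finite union of intervals of length at least some computable $\ell>0$. Any union of translates of $\Omega$ inside $\mathcal X$ therefore has at most $k=\lfloor\mathrm{vol}(\mathcal X)/\ell\rfloor$ connected components.

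Call a subset of $\mathcal X$ *simple* if it is a union of at most $k$ intervals, with or without their endpoints. Call a nonempty $I\subseteq\mathcal X$ a *trap* if $F(x,u)\subseteq I$ for all $x\in I$ and all $u$. We claim that the system is stabilizable if and only if some simple invariant set $J\subseteq\mathcal X_s$ meets every simple trap.

Suppose that the system is stabilizable. Let $J$ be the union of all translates of $\Omega$ contained in $K$. It is simple. Every $x\in K$ has an action with $F(x,u)\subseteq J$, so $J$ is invariant. By Theorem 1, every state has a path to $K$ and hence to $J$. Thus $J$ meets every trap.

Conversely, suppose that such a $J$ exists. Then $J\subseteq K$. For any state $x$, the endpoints of paths from $x$ with at least one step form a trap. This trap is a union of translates of $\Omega$, so it is simple and meets $J$. By Theorem 1, the system is stabilizable.

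A simple set is described by at most $2k$ real endpoints and finitely many Boolean choices. The criterion is therefore a first-order sentence over the reals, and it is decidable [22]. ∎
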